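# A Topological Obstruction to Learning Markov Perfect Equilibria under Quasi-Hyperbolic Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Quasi-Hyperbolic (QH) discounting, an agent that anticipates its own present bias follows a Markov Perfect Equilibrium (MPE). Eshwar, Motwani, Roy, and Thoppe gave a learning algorithm that is *sound*: any limit of its iterates is an MPE together with its Q-value function. They left convergence open. We show that, for rules with time-homogeneous mean dynamics, soundness itself obstructs convergence. We construct a family of finite MDPs, each with exactly one MPE, that defeats every continuously differentiable rule that is sound with a linear error bound. On an open set of MDPs around some member, the MPE is either not a rest point or is linearly unstable. The rule may know the model and keep any finite number of auxiliary variables, provided their resting values are determined by the policy and the model. Differentiability cannot be dropped from this result. However, a second family, with three regular MPEs, defeats every sound upper semicontinuous differential inclusion: for each $\delta>0$, some member has no stable rest point that attracts its $\delta$-neighborhood. The first result also holds for Nash equilibria of normal-form games.

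## I. Introduction

In Reinforcement Learning (RL) with exponential discounting, the Bellman operator provides two guarantees at once. Its fixed point solves the problem, and this fixed point attracts the iterates. QH discounting [11] models present bias by using the weights $1,\sigma\gamma,\sigma\gamma^2,\ldots$ instead. The agent's successive selves then disagree, and the natural target is an MPE, a stationary policy from which no self gains by deviating [9].

Eshwar et al. [7] recover the first guarantee in this setting. Their Theorem 1(iii) states that if their critic-actor iterates converge, then the actor's limit is an MPE and the critic's limit is its Q-value function. They note that no Bellman-type contraction is known, and they list stronger convergence guarantees as a future direction.

A counterexample to one algorithm would leave many repairs available, such as momentum, target networks, preconditioning, or a learned model. Our goal is to decide whether any such repair can retain soundness and add convergence.

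Our main contributions are as follows.

1. Every smooth time-homogeneous rule that satisfies a quantitative form of the guarantee in [7] fails, even locally, on an open set of Markov Decision Processes (MDPs) with a unique MPE (Theorem 1). The same holds for normal-form games (Corollary 1).
2. Nonsmooth rules can avoid this failure on any compact set of MDPs with a unique regular MPE (Proposition 1).
3. With three regular MPEs, no sound upper semicontinuous differential inclusion has basins of attraction of uniform size (Theorem 2). This class contains the limiting inclusion of [7].

The closest impossibility results come from game theory. Hart and Mas-Colell [8] show that uncoupled dynamics can fail at a unique equilibrium, and Toonsi and Shamma [22] study uncoupled dynamics with auxiliary states. Saari and Simon [16] bound the information that a convergent price mechanism needs. All three restrict what the rule knows, whereas we allow full information and require soundness instead. Milionis et al. [13] allow arbitrary dynamics, but for exact equilibria they use a degenerate game with a continuum of them. The barriers of Soleymani et al. [18] also come from the topology of one game's equilibrium set. Our obstruction lies in how equilibria vary across a family, as in McMullen's theorem on root-finding iterations [12].

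Our method builds on two known ideas. Stability constrains the index of an equilibrium [5]. Also, the structure theorem of Kohlberg and Mertens [10] lets one compare all fields that vanish exactly at equilibria, as Demichelis and Germano showed [4]. We adapt this comparison. The index alone cannot prove Theorem 1, since a unique equilibrium always has the index of a stable point. We instead use a family of linear maps that can be deformed to the identity through nonlinear maps of the sphere, but not through invertible matrices. To our knowledge, this use of the kernel of the $J$-homomorphism is new, as are the two theorems.

## II. Setup, Goal, Learning Rules, and Main Results

### A. Setup and Goal

Fix $\sigma,\gamma\in(0,1)$. Let $\mathcal M_k$ be the space of all MDPs with $k$ *decision states*, each having the actions $\pm1$, and $k+2$ states having one action. Rewards and transition probabilities are arbitrary. We identify a stationary policy with $u\in[-1,1]^k$, where action $e$ has probability $(1+eu_i)/2$ at state $i$. The policy is *fully mixed* if $u\in(-1,1)^k$.

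Let $V_u$ be the exponentially discounted value function of $u$. Its QH Q-value function is
$$Q_u(s,e)=r(s,e)+\sigma\gamma\sum_{s'}\mathcal P(s'|s,e)V_u(s').$$
Put $\Delta_i(u,M)=Q_u(i,+1)-Q_u(i,-1)$. The largest gain from a one-step deviation is
$$\operatorname{gap}(u,M)=\tfrac12\max_i\big(|\Delta_i|-u_i\Delta_i\big).\tag{1}$$
The policy $u$ is an MPE if its gap is zero. Equivalently, $u=\operatorname{clip}(u+c\Delta)$, where $c>0$ is arbitrary and $\operatorname{clip}$ is the projection onto $[-1,1]^k$.

An MPE is *regular* if every unused action is strictly worse and $(\partial\Delta_i/\partial u_j)$, restricted to the states that randomize, is invertible. By the implicit function theorem, a regular MPE persists and remains locally unique under small changes of the MDP.

We ask whether a rule that stops only at MPEs can always make some MPE stable.

### B. Learning Rules

A *rule* is the mean drift $F$ of a stochastic approximation
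$$x_{n+1}=x_n+\alpha_n\,[F(x_n,M)+\zeta_{n+1}].\tag{2}$$
Its dynamics are $\dot x=F(x,M)$, and its *rest points* are the zeros of $F(\cdot,M)$. We do not require $F$ to be efficiently computable or estimable from samples.

**Smooth rules.** Here $x=(\theta,y)\in X=I^k\times\mathbb R^m$, with $I$ an open interval and $m\ge0$ arbitrary. The policy is $u_i=\varphi(\theta_i)$ for a smooth increasing diffeomorphism $\varphi:I\to(-1,1)$. This includes the direct and softmax parameterizations. We assume the following.

- **$\mathcal A_1$ (Smoothness).** $F$ is $C^1$ on $X\times\mathcal M_k$.
- **$\mathcal A_2$ (Soundness with a linear error bound).** There is a $C^1$ map $\xi(u,M)\in\mathbb R^m$ such that, on each compact subset of $X\times\mathcal M_k$, some constant $C$ satisfies
$$\operatorname{gap}(u,M)+|y-\xi(u,M)|\le C\,|F(x,M)|.$$

Consider Algorithm 1 of [7] with any fixed stepsize ratio $c>0$. Let $\theta_i$ be the difference of the two logits at state $i$. The mean dynamics are
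$$\dot\theta_i=W(i,+1)-W(i,-1),\qquad \dot W=c\,(T^uW-W),$$
where the QH Bellman operator $T^u$ is a $\gamma$-contraction with fixed point $Q_u$. We have
$$\|W-Q_u\|_\infty\le\frac{\|\dot W\|_\infty}{c(1-\gamma)},\qquad|\Delta_i|\le|\dot\theta_i|+2\|W-Q_u\|_\infty .$$
Thus $\mathcal A_1$ and $\mathcal A_2$ hold with $\xi=Q_u$.

Two operations preserve these assumptions. One is to multiply $F$ by an invertible $C^1$ matrix function of $(x,M)$. The other is to append a variable with $\dot y'=h(x,M)-y'$, where $h$ is $C^1$, and use $y'$ in place of $h$ in a $C^1$ formula for the drift. These operations produce preconditioning, momentum, target networks, and model estimates.

**General rules.** Here $x\in\mathbb R^d$, the dynamics are $\dot x\in F(x,M)$, and $x$ is a rest point if $0\in F(x,M)$. We assume the following.

- **$\mathcal B_1$ (Semicontinuity).** $F$ is upper semicontinuous in $(x,M)$, with nonempty compact convex values.
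- **$\mathcal B_2$ (Soundness).** There is a continuous map $\xi:[-1,1]^k\times\mathcal M_k\to\mathbb R^d$ such that every rest point equals $\xi(u,M)$ for some MPE $u$ of $M$. Moreover, $\xi(u,M)=\xi(u',M)$ implies $Q_u=Q_{u'}$.

The inclusion $\dot W\in\{T^uW-W: u\text{ greedy for }W\}$ of [7] satisfies both, with $\xi=Q_u$.

A rest point is *$\delta$-stable* if it is Lyapunov stable and every solution starting at distance at most $\delta$ from it converges to it.

### C. Main Results

Call a path in $X$ *successful* if it converges to a point of $X$ whose policy is an MPE.

**Theorem 1.** There is an integer $k$ such that, for all $\sigma,\gamma\in(0,1)$, the space $\mathcal M_k$ contains a continuous family $(M_q)_{q\in S^3}$ with the following property. For every rule satisfying $\mathcal A_1$ and $\mathcal A_2$, some $M_q$ has a neighborhood in $\mathcal M_k$ throughout which:

1. the MDP has exactly one MPE, which is fully mixed and regular;
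2. either the rule has no rest point, or it has exactly one and $D_xF$ has an eigenvalue with positive real part there;
3. the initial points of successful solutions of $\dot x=F(x,M)$ have Lebesgue measure zero; and
4. the iterates (2) are successful with probability zero, provided that $F(\cdot,M)$ is $C^\infty$, $\alpha_n\propto n^{-p}$ with $p\in(1/2,1]$, and $(\zeta_n)$ is a bounded martingale difference sequence with $\mathbb E[\langle\zeta_{n+1},v\rangle^+\mid\text{past}]\ge c>0$ for all unit vectors $v$.

For games with two actions per player, define $\mathcal A_1$ and $\mathcal A_2$ in the same way, with $M$ the payoff table and the gap the largest gain from a unilateral deviation.

**Corollary 1.** For some number of players, every rule satisfying $\mathcal A_1$ and $\mathcal A_2$, coupled or not, fails in the sense of Theorem 1 on a nonempty open set of two-action games with a unique Nash equilibrium.

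**Proposition 1.** Let $\mathcal K\subset\mathcal M_k$ be a compact set of MDPs, each having a unique MPE that is regular. There is a continuous single-valued rule on $\mathbb R^k$ that satisfies $\mathcal B_2$, satisfies $\mathcal A_2$ on fully mixed policies, and makes the MPE globally asymptotically stable for every $M\in\mathcal K$.

**Theorem 2.** There is an integer $k$ such that, for all $\sigma,\gamma\in(0,1)$, the space $\mathcal M_k$ contains a continuous family $(M_q)_{q\in S^1\times S^3}$ for which:

1. every $M_q$ has exactly three MPEs, all regular; and
2. for every rule satisfying $\mathcal B_1$ and $\mathcal B_2$ and every $\delta>0$, some $M_q$ has no $\delta$-stable rest point.

**Remark 1.** Let $T_M$ be an operator on Q-value tables, continuous in $(W,M)$, whose fixed points are all Q-value functions of MPEs. Apply Theorem 2 to $F=T_M-\mathrm{id}$. For each $\delta$, there is a member of the family on which $T_M$ is not a sup-norm contraction on the $\delta$-ball around any fixed point. So the contraction whose absence is noted in [7] does not exist even in this local form.

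**Remark 2.** A family of examples is necessary. Any single fully mixed regular MPE $u^*$ of an MDP $M_0$ is stabilized by $\dot u=-D_u\Delta(u^*,M_0)^{-1}\Delta(u,M)$, which satisfies $\mathcal A_1$ and $\mathcal A_2$.

Both parts of soundness are also necessary. The rule $\dot u=-(D_u\Delta)^\top\Delta$ locally stabilizes every fully mixed regular MPE, but it can stop elsewhere. Appending $\dot y=\Delta$ removes the spurious rest points and preserves local convergence, but leaves the resting value of $y$ undetermined.

## III. Our Example Design

We construct two families of vector fields, encode them as affine equilibrium problems on a cube, and realize those problems as MDPs.

### A. Topological Facts

We view $S^1$ and $S^3$ as the unit complex numbers and unit quaternions. We use the following classical results.

**(T1)** $\pi_6(S^3)\cong\mathbb Z/12$, and the fourth stable homotopy group of spheres is zero [21].

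**(T2)** Let $c(q)v=qvq^{-1}$ for $v\in\mathbb H=\mathbb R^4$. For $N\ge5$, the map $q\mapsto c(q)\oplus I$ represents twice a generator of $\pi_3(GL_N(\mathbb R))\cong\mathbb Z$ [19, §§22–24].

**(T3)** For compact $K$, a continuous map $f:K\times S^{n-1}\to\mathbb R^n\setminus\{0\}$ has a *stable class* $[f]$. This is its homotopy class up to direct sums with identity maps. For a finite complex $K$, these classes form the stable cohomotopy ring $\pi^0(K)$. Composition and direct sum both give the product, and a constant family of degree $\kappa$ has class $\kappa$. If $f$ is defined and nonzero on $K$ times a ball with finitely many disjoint balls removed, then its class on the outer sphere is the sum of its classes on the inner spheres; see [6]. By Freudenthal's theorem, the stable class determines the homotopy class when $n\ge\dim K+3$.

**(T4)** Let $\mathcal G_N$ be the space of homotopy equivalences of $S^{N-1}$, with $N\ge8$. Complex and quaternionic left multiplication, extended by the identity, give maps $S^i\to\mathcal G_N$ for $i=1,3$. In both cases, the generator of $H^i(S^i;\mathbb Z/2)$ is pulled back from $\mathcal G_N$. Indeed, Stiefel–Whitney classes are defined for spherical fibrations, and the corresponding Hopf bundles have $w_2\ne0$ and $w_4\neq0$; see [14].

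### B. Two Families of Vector Fields

Call a continuous family $g_q:\mathbb R^n\to\mathbb R^n$, indexed by $q$ in a compact space $K$, *admissible* if:

- $g_q(v)=v$ whenever $|v|\ge1/2$;
- its zeros are exactly $v^1,\dots,v^\nu$, which do not depend on $q$; and
- $g_q(v)=A_j(q)(v-v^j)$ on a fixed neighborhood of $v^j$, with $A_j(q)$ invertible.

**Lemma 1.** There are admissible families with the following data.

(a) $K=S^3$, $n=4$, $\nu=1$, and $A_1(q)=c(q^{12})$.

(b) $K=S^1\times S^3$, $n=8$, $\nu=3$, and, acting by left multiplication on $\mathbb C\oplus\mathbb H\oplus\mathbb R\oplus\mathbb R$,
$$A_1=q_1\oplus1\oplus1\oplus1,\quad A_2=1\oplus q_2\oplus1\oplus1,\quad A_3=q_1\oplus q_2\oplus(-1)\oplus1.$$

*Proof.* (a) Each $c(q)$ restricts to a self-map of $S^3$ fixing $1$. So $c$ defines an element of $\pi_3(\Omega^3S^3,\mathrm{id})\cong\pi_6(S^3)$. The map $q\mapsto q^{12}$ has degree $12$. By (T1), there is therefore a continuous family $H_{q,t}:S^3\to S^3$ with $H_{q,0}=A_1(q)$ and $H_{q,1}=\mathrm{id}$. Set $g_q(0)=0$ and
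$$g_q(v)=|v|\,H_{q,t(|v|)}(v/|v|),$$
where $t(\cdot)$ is continuous, equals $0$ on $[0,1/4]$, and equals $1$ on $[1/2,\infty)$.

(b) Let $\omega_j=[A_j]$, so that $\omega_3=-\omega_1\omega_2$. The classes $\omega_1-1$ and $\omega_2-1$ come from reduced classes on $S^1$ and $S^3$. Their product thus comes from a reduced class on $S^1\wedge S^3=S^4$, and it vanishes by (T1). Hence
$$\omega_1+\omega_2+\omega_3=1-(\omega_1-1)(\omega_2-1)=1.$$

Define $g_q(v)=A_j(q)(v-v^j)$ on three disjoint closed balls inside $\{|v|<1/4\}$, and join the balls by two arcs. Since $S^7$ is $6$-connected and $\dim K=4$, the family extends without zeros along the arcs. The ball $\{|v|\le1/4\}$ with the three open balls removed retracts onto the three spheres and the arcs. So the family extends over this region without zeros.

By (T3), its class on $\{|v|=1/4\}$ is $1$, and it is homotopic there to the identity. Use this homotopy to fill the shell $1/4\le|v|\le1/2$. ∎

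### C. From Vector Fields to Affine Problems

The next step uses equilibrium conditions as arithmetic gates, as in [2], [3].

**Lemma 2.** For an admissible family, there are $k\ge5$ and continuous maps $B(q)\in\mathbb R^{k\times k}$ and $b(q)\in\mathbb R^k$ such that
$$R^0_q(u)=u-\operatorname{clip}\big(u+B(q)u+b(q)\big)$$
has exactly $\nu$ zeros, independent of $q$. The first lies in $(-1,1)^k$. At the $j$th zero, no argument of $\operatorname{clip}$ equals $\pm1$, and $q\mapsto DR^0_q$ is homotopic in $GL_k(\mathbb R)$ to $A_j\oplus I$.

*Proof.* Triangulate $\mathbb R^n$ by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. Scale and translate this triangulation so that it is fine and each $v^j$ lies inside a top-dimensional simplex. Let $\tilde g_q$ be the piecewise affine interpolant of $g_q$.

Interpolation reproduces affine maps and converges uniformly. So, for a fine enough mesh, $\tilde g_q=g_q$ near each $v^j$ and near the boundary of $[-1,1]^n$, and $\tilde g_q$ has no other zeros.

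In lattice coordinates, the nodal basis functions are the translates of
$$\big(1-\max(0,x_1,\dots,x_n)+\min(0,x_1,\dots,x_n)\big)^+.$$
Compute the maxima and minima one coordinate at a time. This gives finitely many gates
$$h_t=\ell_t(v,h_1,\dots,h_{t-1})^+,$$
with each $\ell_t$ affine and independent of $q$. On the cube, $\tilde g_q(v)$ is an affine function of $(v,h)$ whose coefficients are continuous in $q$.

No $\ell_t$ vanishes at any $v^j$, because these points avoid the hyperplanes. Using $\ell^+=\ell+(-\ell)^+$, we can arrange that every $\ell_t$ is positive at $v^1$.

Let $C$ exceed all values of $|\ell_t|$ for $v$ in the cube. Write $h_t=C(1+p_t)$ and $u=(v,p)$. Define $B(q)u+b(q)$ as follows. Its $v$-block is minus the affine expression for $\tilde g_q$, and its $p_t$-coordinate is $-1+\ell_t/C-p_t$.

At a zero of $R^0_q$, we have $p_t=\operatorname{clip}(-1+\ell_t/C)$. By induction, every gate has its correct value. The remaining condition is $v=\operatorname{clip}(v-\tilde g_q(v))$. It fails on the boundary of the cube, and in the interior it says that $\tilde g_q(v)=0$. This proves all claims except the homotopy.

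At the $j$th zero, the $(p,p)$-block $N$ of $DR^0_q$ is unit lower triangular. By the chain rule, its Schur complement is $D\tilde g_q(v^j)=A_j(q)$. Therefore
$$DR^0_q=\begin{pmatrix}I&*\\0&I\end{pmatrix}\begin{pmatrix}A_j(q)&0\\ *&N\end{pmatrix}.$$
Scaling the starred blocks and the off-diagonal part of $N$ to zero gives the homotopy. ∎

### D. From Affine Problems to MDPs

Choose $L>\max_{q,i,j}|B_{ij}(q)|$, and let $\mathcal C$ be the convex set of $k\times k$ matrices with entries in $[-L,L]$. Let $0<w\le1/(4kL)$. For $B\in\mathcal C$ and $b\in\mathbb R^k$, define $M(B,b)\in\mathcal M_k$ as follows.

- Two absorbing states $s_{\pm1}$ pay $\pm\frac{2(1-\gamma)}{\gamma(1-\sigma)}$ per step.
- Action $e$ at decision state $i$ pays $e\big(\sigma\gamma wb_i-\frac{\sigma}{1-\sigma}\big)$. It leads to decision state $j$ with probability $w(L+eB_{ij})$ and to $s_e$ with probability $1/2$. The remaining probability is split equally between $s_{+1}$ and $s_{-1}$.
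- For each $i$, a state $i'$ pays $0$ and leads to $i$.

Let $V\in\mathbb R^k$ be the restriction of $V_u$ to the decision states. Direct substitution gives
$$V_i=u_i\big[1+\gamma w(\sigma b_i+(BV)_i)\big]+\gamma wL\sum_jV_j,\tag{3}$$
$$Q_u(i,e)=\sigma\gamma w\Big(L\sum_jV_j+e\,a_i\Big),\qquad a:=b+BV.\tag{4}$$

Present bias is what makes the construction work. The large immediate and delayed payoffs cancel for the acting self in (4), but they leave the term $u_i$ in the value (3) seen by earlier selves.

For small $w$, these equations define $V$ and $a$ smoothly on $\|u\|_\infty\le2$. Since $\Delta=2\sigma\gamma w\,a$, the MPEs are exactly the zeros of
$$R(u,M)=u-\operatorname{clip}(u+a(u,M)).$$
Put $M_q=M(B(q),b(q))$.

**Lemma 3.** The following hold for all sufficiently small $w$.

(a) For fixed $\|u\|_\infty\le2$ and $B\in\mathcal C$, the map $b\mapsto a$ is an affine bijection. Its inverse $\mathsf b(u,a,B)$ is smooth and, for bounded $a$, is bounded uniformly in $w$.

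(b) $M_q$ has exactly $\nu$ MPEs $u^j(q)$. They are regular and continuous in $q$, and $u^1(q)$ is fully mixed. The map $q\mapsto D_uR(u^j(q),M_q)$ is homotopic in $GL_k(\mathbb R)$ to $A_j\oplus I$.

(c) If $b$ lies in a bounded set fixed before $w$ is chosen, then $u\mapsto Q_u$ is injective for $M(B,b)$.

*Proof.* Equation (3) is a linear system for $V$ with matrix $I+O(w)$, and $b$ enters its right side with coefficient $O(w)$. Thus $\partial a/\partial b=I+O(w)$, which gives (a).

As $w\to0$, we have $a\to Bu+b$ in $C^1$ as a function of $u$, uniformly for bounded $b$. Hence $R(\cdot,M_q)\to R^0_q$ uniformly on the cube, and in $C^1$ near each zero. Lemma 2, compactness of $K$, and the implicit function theorem give (b).

Finally, $Q_u(i')=\sigma\gamma V_i$, so $Q_u$ determines $V$. For bounded $b$ and small $w$, the bracket in (3) is positive, so $V$ determines $u$. This proves (c). ∎

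## IV. Proofs

### A. Proof of Theorem 1

Apply Lemmas 2 and 3 to the family of Lemma 1(a). Statement 1 holds at every $M_q$. It also holds nearby, by the implicit function theorem and the closedness of the MPE condition.

**Step 1: Factoring the Jacobian.** For $(u,B)$ in the convex set $E=(-1,1)^k\times\mathcal C$, define
$$\Gamma(u,B;a,\eta)=F\big((\varphi^{-1}(u),\ \xi(u,M)+\eta),\ M\big),\qquad M=M(B,\mathsf b(u,a,B)).$$
By (1) and $\mathcal A_2$, on each compact set there is $c>0$ with
$$|\Gamma(u,B;a,\eta)|\ge c\,|(a,\eta)|.\tag{5}$$

Let $E_0\subseteq E$ be the relatively closed set on which $\Gamma(u,B;0,0)=0$. At a point of $E_0$, inequality (5) shows that the square matrix
$$G(u,B)=D_{(a,\eta)}\Gamma(u,B;0,0)$$
is invertible. By the implicit function theorem, $\Gamma$ has a zero $(a,\eta)$ for every nearby $(u,B)$. By (5), that zero is $(0,0)$. Hence $E_0$ is also open, so it is either empty or all of $E$.

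By $\mathcal A_2$, the only possible rest point for an MDP near $M_q$ is the point determined by its unique MPE and $\xi$. If $E_0$ is empty, $F$ is nonzero at this point for $M_q$. By continuity, the same holds for nearby MDPs, and Statement 2 follows.

Suppose now that $E_0=E$. Then $D_u\Gamma=0$ at $(a,\eta)=(0,0)$. For $M=M(B,b)$, we have
$$F(x,M)=\Gamma\big(u,B;\,a(u,M),\,y-\xi(u,M)\big).$$
So the Jacobian at the rest point of $M_q$ is
$$J(q)=G(u^1(q),B(q))\begin{pmatrix}D_ua&0\\-D_u\xi&I\end{pmatrix}\begin{pmatrix}\operatorname{diag}\varphi'(\theta)&0\\0&I\end{pmatrix}.\tag{6}$$

**Step 2: Finding an unstable eigenvalue.** All three factors in (6) are maps $S^3\to GL_{k+m}(\mathbb R)$. The first is homotopic to a constant, because it factors through the convex set $E$. So is the third, because it is positive and diagonal.

In the second factor, scale $D_u\xi$ to zero. At a fully mixed MPE, $D_ua=-D_uR$. Thus Lemma 3(b) shows that $J$ is homotopic to a constant invertible matrix times $c(q^{12})\oplus I$. By (T2), the latter map represents $24$ times a generator of $\mathbb Z$. Therefore $J$ is not homotopic to a constant.

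If no $J(q)$ had a positive real eigenvalue, then $(1-t)J(q)-tI$ would be invertible for all $q$ and all $t\in[0,1]$. This would be a homotopy to a constant. Hence some $J(q)$ has a positive eigenvalue. Since $J(q)$ is invertible, the rest point persists for all nearby MDPs, and it keeps an eigenvalue with positive real part. This proves Statement 2.

**Step 3: Nonconvergence.** A limit in $X$ of a solution of the differential equation is a rest point. The same is almost surely true for (2), since $\sum\alpha_n=\infty$ and $\sum\alpha_n\zeta_{n+1}$ converges. It therefore suffices to consider the linearly unstable rest point.

Every solution converging to this point eventually lies in its local center-stable manifold, which has positive codimension [17, Theorem III.7]. The preimages of that manifold under the flow at integer times form a null set. This proves Statement 3.

Pemantle's theorem [15, Theorem 1] states that, under the smoothness, stepsize, and noise conditions of Statement 4, convergence to a linearly unstable zero has probability zero. This proves Statement 4. ∎

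### B. Proof of Corollary 1

Take $B(q)$ and $b(q)$ from Lemmas 1(a) and 2. Consider $3k$ players with actions $\pm1$ and mean actions $(u,u',u'')$. Each player's expected payoff is its own mean action times the corresponding coordinate of
$$a=\big(B(q)u'+b(q),\ \ u'',\ \ u-u'\big).$$
The linear part has zero diagonal, so this defines a normal-form game.

In equilibrium, $u_i>u_i'$ would force $u_i''=1$ and then $u_i'=1$, which is impossible. The reverse inequality is excluded in the same way. Thus $u'=u$ is the unique zero of $R^0_q$. This zero is interior, so $u''=0$. The equilibrium is therefore unique and fully mixed.

The derivative of $a$ is $B(q)\oplus I\oplus I$ times a constant invertible matrix, and $B(q)=-DR_q^0$ at the zero. The proof of Theorem 1 now applies, with $\mathcal C$ the space of zero-diagonal matrices and $\mathsf b(u,a,B)=a-Bu$. ∎

### C. Proof of Proposition 1

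For $u\in\mathbb R^k$, let
$$\bar R(u,M)=u-\operatorname{clip}\big(u+\Delta(\operatorname{clip}u,M)\big).$$
Its zeros are the MPEs. The MDPs with a unique, regular MPE $u^*(M)$ form an open set $U$, on which $u^*$ is continuous. Choose a continuous $t:\mathcal M_k\to[0,1]$ that vanishes on $\mathcal K$ and equals $1$ outside a compact subset of $U$.

Following Alexander's rescaling trick, set $F=-\bar R$ outside $U$. On $U$, set
$$F(u,M)=\begin{cases}-t\,\bar R\big(u^*+(u-u^*)/t,\ M\big),&t>0,\\-(u-u^*),&t=0.\end{cases}$$
Since $\bar R(u,M)-u$ is bounded, $F=-(u-u^*)+O(t)$ on $U$. So $F$ is continuous. Its zeros are exactly the MPEs, and it equals $-(u-u^*)$ on $\mathcal K$.

It remains to check $\mathcal A_2$. On compact subsets of $U$, uniqueness and regularity give $|\bar R(u,M)|\ge c|u-u^*|$ for all $u$. Rescaling preserves this bound, and the gap is at most a constant times $|u-u^*|$. Where $t=1$, we use instead that $|\bar R_i|\ge\min\{|\Delta_i|,1-|u_i|\}$ for fully mixed $u$. ∎

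### D. Proof of Theorem 2

Apply Lemmas 2 and 3 to the family of Lemma 1(b). Statement 1 is Lemma 3(b).

Fix a cube $Z$, centered at the origin, that contains $u+a(u,M_q)$ for all $q$, all $\|u\|_\infty\le2$, and all small $w$. By Lemma 3(a), one compact box contains $\mathsf b(u,z-u,B)$ for all such $u$ and $w$, all $z\in Z$, and all $B\in\mathcal C$. Choose $w$ so that Lemma 3(c) holds on this box. Let $\mathcal F$ be the resulting compact set of MDPs $M(B,b)$. None of these choices depends on the rule.

Now fix a rule. By $\mathcal B_2$ and Lemma 3(c), the map $(u,M)\mapsto(\xi(u,M),M)$ is injective on the compact set $[-1,1]^k\times\mathcal F$. Tietze's extension theorem gives a continuous map $\rho:\mathbb R^d\times\mathcal F\to\mathbb R^k$ with
$$\rho(\xi(u,M),M)=u.$$
The only possible rest points for $M_q$ are the three distinct points $x^j(q)=\xi(u^j(q),M_q)$.

Suppose, for a contradiction, that every $M_q$ has a $\delta$-stable rest point. We may decrease $\delta$ as needed.

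By Cellina's approximate selection theorem [1, §1.12], for each $\epsilon>0$ there is a locally Lipschitz map $f$ on $\mathbb R^d\times\mathcal F$ whose graph lies within $\epsilon$ of the graph of $F$. We choose $\epsilon$ last, after fixing the finitely many compact sets used below.

Let $S_j(q)$ be the sphere of radius $\delta$ about $x^j(q)$. For small $\delta$ and then small $\epsilon$, the map $f(\cdot,M_q)$ has no zero on these spheres. Let $\iota_j\in\pi^0(K)$ be the class of $-f$ on $S_j$.

**Step 1: There is one integer $\kappa$ with $\iota_j=\kappa\omega_j$ for all $j$.** Define
$$\Phi(u,x,M)=\big(u-\rho(x,M),\ -f(x,M)\big),$$
$$\Psi(u,x,M)=\big(R(u,M),\ x-\xi(\operatorname{clip}u,M)\big).$$
If $u=\rho(x,M)$ and $0\in F(x,M)$, then $\Psi=0$ by $\mathcal B_2$. Since $F$ has a closed graph, we obtain:

$(*)$ On any fixed compact set where $\Psi\ne0$, we also have $\Phi\ne0$ once $\epsilon$ is small.

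Let $D_j(q)$ be the product of the closed $\delta$-balls about $u^j(q)$ and $x^j(q)$. For small $\delta$, the values of $\Psi(\cdot,\cdot,M_q)$ on all the boundaries $\partial D_j(q)$ lie in one shell $\Sigma=\{\psi:\tau\le\|\psi\|_\infty\le1\}$, with $\tau>0$.

On $\partial D_j(q)$, the straight-line homotopy from $\Psi$ to $(R,\ x-x^j(q))$ has no zero, since $R=0$ forces $u=u^j(q)$. So $[\Psi]=\omega_j$ by Lemma 3(b).

For small $\epsilon$, the straight-line homotopy from $\Phi$ to $(u-u^j(q),\ -f)$ also has no zero there. Indeed, $f=0$ forces $x$ to be close to $x^j(q)$, and hence $\rho$ to be close to $u^j(q)$. So $[\Phi]=\iota_j$.

For $\psi=(\psi_1,\psi_2)\in\Sigma$ and $(z,B)\in Z\times\mathcal C$, define $\chi(\psi,z,B)=(u,x,M)$ by
$$u=\psi_1+\operatorname{clip}z,\qquad M=M\big(B,\mathsf b(u,z-u,B)\big),\qquad x=\psi_2+\xi(\operatorname{clip}u,M).$$
Then $\Psi\circ\chi=\psi$. By $(*)$, the map $H=\Phi\circ\chi$ has no zero on $\Sigma\times Z\times\mathcal C$. On $\partial D_j(q)$, we have
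$$\Phi=H\big(\Psi,\ u+a(u,M_q),\ B(q)\big).$$
Contract the last two arguments to zero inside the convex set $Z\times\mathcal C$. This gives $\iota_j=\kappa\omega_j$, where $\kappa$ is the degree of $H(\cdot,0,0)$.

**Step 2: Stability makes $\iota_j$ trivial.** Fix $\bar q\in K$, and let $x^*=x^j(\bar q)$ be $\delta$-stable. We use the converse Lyapunov theorem for inclusions satisfying $\mathcal B_1$ [20]. It states that the basin of $x^*$ is open and carries a smooth function $\Lambda\ge0$ that vanishes only at $x^*$, has compact sublevel sets, and satisfies
$$\langle\nabla\Lambda(x),v\rangle\le-\Lambda(x)\qquad\text{for all }v\in F(x,M_{\bar q}).$$

Choose $0<c_0<c_1$ so that $\{\Lambda\le c_0\}$ lies within $\delta/4$ of $x^*$ and $S_j(\bar q)\subset\{\Lambda<c_1\}$. By continuity and upper semicontinuity, $\bar q$ has a closed neighborhood on which, for all small $\epsilon$:

- $|x^j(q)-x^*|<\delta/4$ and $S_j(q)\subset\{c_0<\Lambda<c_1\}$; and
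- $\langle\nabla\Lambda,f(\cdot,M_q)\rangle\le-c_0/2$ on $\{c_0\le\Lambda\le c_1\}$.

Select finitely many such neighborhoods whose interiors cover $K$. Let $K_j$ be the union of those associated with the index $j$.

Let $X_t^q$ be the flow of $f(\cdot,M_q)$. For $q\in K_j$, a trajectory starting on $S_j(q)$ never returns to its starting point. By a common time $T$, it has entered the ball of radius $\delta/2$ about $x^j(q)$ and stays there. Thus
$$\frac{x-X^q_t(x)}{t},\qquad 0\le t\le T,$$
interpreted as $-f$ at $t=0$, is a homotopy without zeros over all of $K_j$. At $t=T$, it has positive inner product with $x-x^j(q)$, so it is homotopic to that map. We conclude that
$$(\kappa\omega_j)|_{K_j}=1,\qquad j=1,2,3.\tag{7}$$

**Step 3: The sets $K_j$ cannot cover $K$.** The classes $\omega_1,\omega_2,\omega_3$ have degrees $1,1,-1$. By (7), either $\kappa=-1$ and $K_1=K_2=\emptyset$, or $\kappa=1$ and $K_3=\emptyset$.

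In the first case, $\omega_1\omega_2=1$ on $K$. Restricting to $S^1\times\{1\}$ shows that complex multiplication is null-homotopic in some $\mathcal G_N$. This contradicts (T4).

In the second case, let $e_1$ and $e_3$ be the generators of $H^1(K;\mathbb Z/2)$ and $H^3(K;\mathbb Z/2)$. By (7), the maps $A_1|_{K_1}$ and $A_2|_{K_2}$ are null-homotopic in some $\mathcal G_N$. By (T4), $e_1$ vanishes on $K_1$ and $e_3$ vanishes on $K_2$. The interiors of these sets cover $K$, so the relative cup product gives $e_1\smile e_3=0$. But this product is the nonzero top class of $S^1\times S^3$, a contradiction. ∎

## V. Conclusion and Future Directions

For time-homogeneous rules, the conditional guarantee of [7] conflicts with stability. Smooth rules that satisfy it with a linear error bound fail on an open set of MDPs with a unique MPE. Nonsmooth rules escape that example, but have no basins of uniform size on a compact family with three MPEs. Knowing the model removes neither obstruction.

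Our results cover the algorithm of [7] through its mean dynamics at each fixed stepsize ratio and through its limiting inclusion. We make no claim about its iterates when that ratio tends to zero, or about methods that use restarts or other explicit dependence on time. We have also not computed the constants $k$, which come from non-explicit homotopies. Finding the smallest MDPs that exhibit either obstruction, and bounding the size of the set on which a given rule fails, remain open.
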